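# How many layers replace pure nodes? Identification and efficient inference for mixed membership in multilayer networks with degree heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed memberships in a network are usually identified by assuming that every community has a pure node. We ask whether additional layers can replace this assumption in the multilayer degree-corrected mixed-membership model of Xie and Huang, whose block matrices have unit diagonal. With $d$ communities and generic block matrices, the number of layers needed is exactly four when $d=3$ and exactly $d+2$ when $d\ge4$. No number suffices when $d=2$. We then construct an estimator that uses no vertex hunting. With $n$ vertices, $m\le n/(\log n)^3$ layers, and layer diversity $\delta\gg\sqrt m/n$, it attains the minimax vertex-wise rate $(mn)^{-1/2}+(\delta n\sqrt m)^{-1}$. When $\delta\gg n^{-1/2}$, it gives confidence sets with the oracle covariance, even if every membership is close to the center of the simplex.

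## 1 Introduction

Mixed-membership models describe each vertex of a network by a probability vector over $d$ communities [2]. The degree-corrected mixed-membership (DCMM) model [10] also gives each vertex an activity level. The expected adjacency matrix determines the membership vectors only up to a projective transformation, so one needs further information to locate the corners of the simplex.

The usual source of this information is a *pure node* in each community, that is, a vertex belonging to that community alone. Pure nodes underlie the mixed-SCORE algorithm [10] and its distribution theory [5]. Weaker geometric conditions exist [1, 9], but they still require memberships on the boundary of the simplex. Alternatively, one can postulate a parametric law for the memberships [3].

Multilayer models have inherited the pure node assumption [11, 13, 16]. In particular, Xie and Huang [16] let $m$ DCMM layers share their memberships, while the degrees and the unit-diagonal block matrices change from layer to layer. They derive credible sets with the oracle covariance, assuming that each community has order $n$ pure nodes and that the mixed nodes form finitely many tight clusters.

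In one layer the unit diagonal is only a normalization. In several layers it is a restriction, as Park and Arroyo [11] point out. We ask what this restriction buys: *can the layers locate the corners by themselves, and how many layers does it take?* We make two contributions.

1. We find the exact number of layers needed for generic identifiability:
$$m_2=\infty,\qquad m_3=4,\qquad m_d=d+2\quad(d\ge4).\tag{1.1}$$
The memberships need not come near the boundary or follow any particular law.

2. We construct an estimator and determine the minimax rate in terms of a measure $\delta$ of diversity among the block matrices. If $\delta\gg n^{-1/2}$, the estimator has the limiting covariance of [16] without pure nodes or clustering. If $\delta\ll n^{-1/2}$, no estimator attains even the oracle rate uniformly.

Section 2 gives the model, Section 3 the method, and Section 4 the theorems. Section 5 concludes. All proofs are in the Supplementary Material.

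**Notations:** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\operatorname{cond}$ for the spectral condition number, and $|a\wedge b|^2=\|a\|^2\|b\|^2-(a^\top b)^2$. For an $m$-tuple, $\|a\|_m^2=m^{-1}\sum_t\|a_t\|^2$, with inner product $\langle\cdot,\cdot\rangle_m$. For a symmetric $d\times d$ matrix $S$, put
$$\operatorname{dev}(S)=(S_{kk}-\operatorname{tr}S/d)_{k=1}^d\in\mathbf 1^\perp .$$
Let $\mathcal R$ be the set of invertible $d\times d$ matrices with $\|R\|^2=d$, and let $\mathcal R_K=\{R\in\mathcal R:\operatorname{cond}R\le K\}$. We write $[M]=\sqrt d\,M/\|M\|$. The group of signed permutation matrices is $\mathcal G$. The number $d\ge2$ is fixed throughout.

## 2 Preliminaries

Let $\mathcal B$ be the set of nonsingular symmetric $d\times d$ matrices with unit diagonal and off-diagonal entries in $(0,1)$. It is an open subset of $\mathbb R^{d(d-1)/2}$, and "almost every" refers to Lebesgue measure. Edge weights follow a regular one-parameter natural exponential family, indexed by its mean, with known variance function $V$. Bernoulli and Poisson weights are examples.

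**Definition 2.1 (ML-DCMM [16]).** Let $Z$ be an $n\times d$ matrix whose rows $z_i^\top$ are probability vectors. For $t\le m$, let $B_t\in\mathcal B$ and $\Theta_t=\operatorname{diag}(\theta_{1t},\dots,\theta_{nt})$ with $\theta_{it}>0$. The symmetric adjacency matrices $A_t$ have independent entries $A_{ijt}$, $i\le j$, $t\le m$, and
$$\mathbb EA_t=P_t=\Theta_tZB_tZ^\top\Theta_t .$$

Two parameters are *equivalent* if they give the same $(P_t)_{t\le m}$. A parameter is *identifiable* if every equivalent parameter differs from it only by a permutation of the community labels.

**Definition 2.2.** The matrix $Z$ is *irreducible* if the only matrices having every $z_i$ as an eigenvector are the multiples of $I_d$.

For example, $Z$ is irreducible if it has $d+1$ rows of which any $d$ are linearly independent. These rows may be arbitrarily close together. Irreducibility implies that $Z$ has rank $d$. It plays the role that community-overlap connectivity plays in [11] when pure nodes are present.

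## 3 Self-Calibrated Estimation

### 3.1 The Calibration Equations

For a tuple $B=(B_t)_{t\le m}$ of symmetric matrices, define
$$h(R;B)=\big(\operatorname{dev}(RB_tR^\top)\big)_{t\le m}.$$
We call $R\in\mathcal R$ a *solution* for $B$ if $h(R;B)=0$. When $B\in\mathcal B^m$, every element of $\mathcal G$ is a solution, and we call these solutions trivial.

**Proposition 3.1.** *Let $Z$ be irreducible. The parameters equivalent to $(Z,B,\Theta)$ are exactly*
$$z_i'=\frac{R^{-\top}z_i}{\nu_i},\qquad B_t'=\frac{RB_tR^\top}{c_t},\qquad \theta'_{it}=\nu_i\sqrt{c_t}\,\theta_{it},\tag{3.1}$$
*where $\nu_i=\mathbf 1^\top R^{-\top}z_i$, $c_t=(RB_tR^\top)_{11}$, and $R$ ranges over the solutions with $ZR^{-1}\ge0$, $c_t>0$ and $B'_t\in\mathcal B$. Distinct such $R$ give distinct $Z'$. The new parameter is a relabeling if and only if $R$ is trivial.*

There are $m(d-1)$ equations in $d^2-1$ unknowns, which suggests a threshold near $d+1$. The count alone is not decisive, since it gives the wrong answer for $d=2$.

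Geometrically, the corners $e_1,\dots,e_d$ have a common image under the projective map $r\mapsto(r^\top B_1r:\dots:r^\top B_mr)$. We therefore look for a $d$-fold point of this map. For $d=3$ and $m=4$, the generic image is Steiner's surface, with its classical triple point.

### 3.2 The Estimator

For $x\in\mathbb R^d$, let $\pi(x)$ be the first $d-1$ coordinates of $x/\mathbf 1^\top x$, and put $z_i^*=\pi(z_i)$. Let $g(u,w)=|u\wedge w|^2/\|u\|^2$ be the squared distance from $w$ to the line through $u$. Derivatives of $g$ are taken in $u$. We suppress $t$ when working within one layer.

**Algorithm 1.** The input is $(A_t)_{t\le m}$, $d$, and a large constant $K$. If a step is undefined, the output is arbitrary.

1. *Pilot.* For $s=1,2$, let $\widehat U_s$ contain orthonormal eigenvectors for the $d$ eigenvalues of $A_s$ largest in magnitude. Let $w_{is}$ be row $i$ of $\sqrt n\,\widehat U_s$, projected onto the ball of radius $K$.

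2. *Embedding.* In layer $t$, take $v_j=w_{j1}$ if $t\ge2$ and $v_j=w_{j2}$ if $t=1$. Compute
$$\hat u_i=\frac1n\sum_jA_{ij}v_j,\qquad \widehat S=\frac1n\sum_iv_i\hat u_i^\top,\qquad \hat y_j=\widehat S^{-1}\hat u_j,$$
$$\widehat P_{ij}=\hat u_i^\top\hat y_j,\qquad \widehat\Sigma_i=\frac1{n^2}\sum_jV(\widehat P_{ij})v_jv_j^\top .$$

3. *Alignment.* In layer $t$, let $\widehat H_t$ minimize over $H\in\mathcal R_K$
$$\frac1n\sum_i\Big\{g(H\hat u_i,w_{i1})-\tfrac12\operatorname{tr}\big(\nabla^2g(H\hat u_i,w_{i1})\,H\widehat\Sigma_iH^\top\big)\Big\}.\tag{3.2}$$
Set $\widehat C_t=(\widehat H_t\widehat S_t\widehat H_t^\top)^{-1}$.

4. *Calibration.* Let $\widehat R$ minimize $\|h(R;\widehat C)\|_m$ over $\mathcal R_K$. Choose the signs of its rows so that the first row of $\widehat R\widehat C_1\widehat R^\top$ is nonnegative.

5. *Pooling.* In layer $t$, compute
$$\widehat F_i=\frac1n\sum_j\frac{\hat y_j\hat y_j^\top}{V(\widehat P_{ij})},\qquad \check u_i=\widehat F_i^{-1}\frac1n\sum_j\frac{A_{ij}\hat y_j}{V(\widehat P_{ij})}.$$
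With $\hat\pi_t(u)=\pi(\widehat R^{-\top}\widehat H_tu)$, put
$$\check z_{it}=\hat\pi_t(\check u_i),\qquad \widehat\Omega_{it}=\{\nabla\hat\pi_t(\check u_i)\widehat F_i^{-1}\nabla\hat\pi_t(\check u_i)^\top\}^{-1}.$$
Output
$$\widehat\Omega_i=\frac1m\sum_t\widehat\Omega_{it},\qquad \hat z_i^*=\widehat\Omega_i^{-1}\frac1m\sum_t\widehat\Omega_{it}\check z_{it}.$$

Step 2 embeds each layer using a pilot independent of it. Step 3 puts all layers in one projective frame. Its trace term removes a bias of order $1/n$ that would not average out over layers. Step 4 replaces vertex hunting. Steps 3 and 4 are global minimizations in $d^2-1$ variables, and we make no claim about their cost as $d$ grows.

### 3.3 Comparison With Prior Work

| Work | Layers | Degree correction | Corners located by | Vertex-wise confidence sets |
|---|---|---|---|---|
| Jin, Ke and Luo [10] | One | Yes | Pure nodes | No |
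| Bhattacharya, Fan and Hou [5] | One | Yes | Pure nodes | Yes |
| Huang and Fu [9] | One | No | Scattered boundary points | No |
| Anandkumar et al. [3] | One | No | Dirichlet law | No |
| Qing [13] | Many | No | Pure nodes | No |
| Xie and Huang [16] | Many | Yes | Pure nodes | Yes |
| Park and Arroyo [11] | Many | Yes | Pure nodes | No |
| This paper | Many | Yes | Variation across layers | Yes |

The closest works are [16] and [11]. We use the model and the oracle benchmark of [16], but none of its theorems. Park and Arroyo leave the diagonals free and identify that larger model using pure nodes. Their minimax lower bound for it does not decrease with $m$. We keep the diagonal restriction and remove the pure nodes.

Several ideas come from elsewhere. Reconstructing a configuration projectively and then fixing the frame through constraints shared by all views is *self-calibration* in computer vision, where similar equation counts appear [12]. Using differences between regimes to fix a linear ambiguity is familiar from identification through heteroskedasticity [14]. Our equations are related to joint zero-diagonalization [6], but their common diagonal value is unknown in each layer because the degrees absorb it. The trace term in (3.2) is a measurement-error correction in the spirit of [15]. The layer-wise update in Step 5 follows the one-step method of Xie and Xu [17].

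## 4 Theoretical Properties

We begin with identification, which needs no asymptotic assumptions.

**Theorem 4.1 (Number of layers).** *Fix an irreducible $Z$ and any positive degree parameters, and let $m_d$ be as in (1.1).*

*(a) If $d\ge3$ and $m\ge m_d$, the parameter is identifiable for all $B\in\mathcal B^m$ outside a null set. This set does not depend on $n$, $Z$ or $\Theta$, and contains no tuple whose affine hull has dimension $\binom d2$.*

*(b) Suppose $Z$ has positive entries. There is a continuum of equivalent membership matrices for every $B$ if $d=2$, and for almost every $B$ if $m\le d$.*

*(c) If $d\ge4$ and $m=d+1$, there are finitely many equivalent parameters for almost every $B$. If $Z$ has positive entries, identifiability nevertheless fails on a nonempty open set of $B$.*

For example, three communities are identified by any four layers whose vectors $(B_{12},B_{13},B_{23})$ are not coplanar.

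For estimation we work in the dense regime of [16]. Fix $c\in(0,1)$ and a nondegenerate compact interval $\mathcal I$ inside the open mean space of the family.

**Assumption 1 (Regularity).** For all indices, $c\le\theta_{it}\le1/c$, $(B_t)_{kl}\ge c$, $\sigma_d(B_t)\ge c$, and $P_{ijt}\in\mathcal I$.

**Assumption 2 (Spread).** For every traceless $M$, $\;n^{-1}\sum_i|Mz_i\wedge z_i|^2\ge c\|M\|^2$.

Assumption 2 is a quantitative form of irreducibility. Suppose the $z_i$ are drawn independently from any fixed density on the simplex, however small its support. By the law of large numbers, the assumption then holds for some $c$ and all large $n$, almost surely.

We measure the *diversity* of the layers by
$$\delta(B)=\inf_{R\in\mathcal R_{K^2}\setminus\mathcal G}\frac{\|h(R;B)\|_m}{\operatorname{dist}(R,\mathcal G)}.$$
Write $\bar B=m^{-1}\sum_tB_t$, and let $B^a=(\bar B+a(B_t-\bar B))_t$ be the tuple contracted toward its mean.

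**Proposition 4.1.** *Let $d\ge3$ and $K>1$.*

*(a) If $m\ge m_d$, then $\delta(B)>0$ for almost every $B$. If the $B_t$ are drawn independently from a density on $\mathcal B$, then $\liminf_{m\to\infty}\delta(B)>0$ almost surely.*

*(b) For tuples of constant-diagonal matrices, $|\delta(B)-\delta(B')|\le C_d\|B-B'\|_m$, and $\delta(B^a)\ge a\,\delta(B)$ for $0<a\le1$.*

*(c) For $B\in\mathcal B^m$, $\delta(B)\le C_d\|(B_t-\bar B)_t\|_m$.*

Thus $\delta$ has constant order for random layers, and order $a$ when a generic tuple is contracted by the factor $a$.

To state the limit law, put $x_{it}=\theta_{it}z_i$, $E_t=A_t-P_t$, $J=[I_{d-1},-\mathbf 1]^\top$, and
$$F_{it}=\frac1n\sum_j\frac{B_tx_{jt}x_{jt}^\top B_t}{V(P_{ijt})},\qquad 
\Omega_{it}=\theta_{it}^2J^\top\Big(F_{it}-\frac{F_{it}z_iz_i^\top F_{it}}{z_i^\top F_{it}z_i}\Big)J,\qquad \Omega_i=\frac1m\sum_t\Omega_{it}.$$
Then $mn\,\Omega_i$ is the efficient information for $z_i^*$ when everything is known except the membership and degrees of vertex $i$. This is the oracle benchmark of [16, Theorem 4.1]. Define also
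$$\epsilon_{it}=F_{it}^{-1}\frac1n\sum_j\frac{E_{ijt}B_tx_{jt}}{V(P_{ijt})},\qquad \omega_i=\Omega_i^{-1}\frac1m\sum_t\Omega_{it}\nabla\pi(x_{it})\,\epsilon_{it}.$$

**Theorem 4.2 (Rate and oracle efficiency).** *There is $K_0=K_0(c,d)$ such that the following holds for each fixed $K\ge K_0$. Suppose Assumptions 1–2 hold, $m\le n/(\log n)^3$, and $n\delta\to\infty$, where $\delta=\delta(B)$. Then, after one permutation of the estimated labels,*
$$\max_{i\le n}\|\hat z_i^*-z_i^*-\omega_i\|=O_p\Big(\frac1{\delta n\sqrt m}+\frac1{\delta^2n^2}+\frac{\log n}n\Big),\tag{4.1}$$
*uniformly over such parameters. The vector $\omega_i$ has mean zero and covariance $(mn\,\Omega_i)^{-1}$. For each vertex $i$:*

*(a) If $\delta\ge\sqrt m/n$, then $\|\hat z_i^*-z_i^*\|=O_p\{(mn)^{-1/2}+(\delta n\sqrt m)^{-1}\}$.*

*(b) If $\delta\sqrt n\to\infty$, then*
$$\sqrt{mn}\,\Omega_i^{1/2}(\hat z_i^*-z_i^*)\xrightarrow{\mathcal L}\mathrm N(0,I_{d-1}),\qquad mn(\hat z_i^*-z_i^*)^\top\widehat\Omega_i(\hat z_i^*-z_i^*)\xrightarrow{\mathcal L}\chi^2_{d-1}.$$

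The last limit gives confidence ellipsoids. The next result shows that both terms in (a) are necessary. Let $\mathcal P(\varepsilon)$ be the set of parameters satisfying Assumptions 1–2 with $\delta(B)\ge\varepsilon$.

**Theorem 4.3 (Lower bound).** *Let $d\ge3$ and $K>1$, and let $c$ be sufficiently small in terms of $d$ and $\mathcal I$. There are $c_1,\varepsilon_0>0$ such that, for all $m\ge m_d$, $n\ge d+1$, $0<\varepsilon\le\varepsilon_0$ and $i\le n$,*
$$\inf_{\tilde z}\sup_{\mathcal P(\varepsilon)}\mathbb P\Big(\min_\Pi\|\tilde z-\Pi z_i\|\ge c_1\min\Big\{1,\frac1{\sqrt{mn}}+\frac1{\varepsilon n\sqrt m}\Big\}\Big)\ge\frac14 .$$
*Here $\tilde z$ ranges over all estimators and $\Pi$ over permutation matrices.*

Hence, for $m_d\le m\le n/(\log n)^3$, the oracle rate is attainable on $\mathcal P(\varepsilon)$ exactly when $\varepsilon\gtrsim n^{-1/2}$. For bounded $m$, consistent estimation is possible exactly when $n\varepsilon\to\infty$.

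**Remark (Role of the diagonal).** If the diagonals are free and $Z$ has positive entries, every $R$ near $I$ produces an equivalent parameter, however many layers there are. The diagonal restriction is therefore a substantive assumption. Once it is made, the existence of pure nodes becomes refutable: under Theorem 4.1(a), a generic parameter without pure nodes has no equivalent parameter with pure nodes.

## 5 Conclusion

With three or more communities, a few generic layers of the ML-DCMM model locate the corners of the membership simplex. If their diversity is much larger than $n^{-1/2}$, the absence of pure nodes has no first-order statistical cost.

Our rate bounds do not match when $m\to\infty$ and $\delta\ll\sqrt m/n$. We have not treated sparse layers or growing $d$, and we have not evaluated the estimator numerically. Our confidence sets are of Wald type. Combining the calibration step with the variational posterior of [16] is a natural next question.

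# Supplementary Material

## A Additional Notations

Let $\mathcal S$ be the space of symmetric $d\times d$ matrices and $\mathcal C=\{S\in\mathcal S:\operatorname{dev}S=0\}$. The rows of $R$ are $r_k^\top$.

A solution $R$ is *regular* if the derivative $Dh(R;B)$, acting on all $d\times d$ matrices, has kernel $\mathbb RR$. Equivalently, the derivative is injective on the tangent space of $\mathcal R$. When $m=d+1$, that space and $(\mathbf 1^\perp)^m$ have equal dimension, so regularity also means surjectivity. We use the identity
$$h\big(R;(QB_tQ^\top)_t\big)=h(RQ;B).\tag{A.1}$$

Put $\eta=\sqrt{\log n/n}$. In Sections D and E, $O(\cdot)$ denotes a bound holding simultaneously for all vertices and layers on an event of probability tending to one. Implied constants depend only on $c,d,K,\mathcal I$ and the exponential family.

## B Auxiliary Results

**Proof of Proposition 3.1.** Substitution shows that (3.1) preserves every $P_t$.

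Conversely, let $(Z',B',\Theta')$ be equivalent to $(Z,B,\Theta)$. Since $P_t$ has rank $d$, the matrices $\Theta_tZ$ and $\Theta'_tZ'$ have the same column space. Thus $\Theta_tZ=\Theta_t'Z'R_t$ and $B_t'=R_tB_tR_t^\top$ for some invertible $R_t$. Row by row, $\theta_{it}z_i=\theta_{it}'R_t^\top z_i'$, so $R_t^\top R_1^{-\top}z_i$ is a positive multiple of $z_i$. By irreducibility, each $R_t$ is a positive multiple of $R=[R_1]$. This gives (3.1), and $R$ is a solution.

If $R$ and $\widetilde R$ give the same $Z'$, every $z_i$ is an eigenvector of $\widetilde R^\top R^{-\top}$ with positive eigenvalue. Hence $\widetilde R=R$. Relabelings therefore correspond exactly to permutation matrices. Finally, a signed permutation with $ZR^{-1}\ge0$ is a permutation, because $Z$ has no zero column. ∎

**Lemma B.1.** *Let $d\ge3$ and $R\in\mathcal R$. If $\operatorname{dev}(RCR^\top)=0$ for all $C\in\mathcal C$, then $R\in\mathcal G$.*

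**Proof.** For $k\ne l$, the matrix $r_kr_k^\top-r_lr_l^\top$ is orthogonal to $\mathcal C$, so it is diagonal and traceless. Its range $\operatorname{span}(r_k,r_l)$ is therefore a coordinate plane, and $\|r_k\|=\|r_l\|$. Intersecting these planes for two choices of $l$ shows that $r_k$ lies on a coordinate axis. Invertibility and $\|R\|^2=d$ finish the proof. ∎

For $B\in\mathcal B^{d+1}$ and $k\ne l$, let $b_{kl}=((B_t-B_{d+1})_{kl})_{t\le d}\in\mathbb R^d$. Consider the condition
$$W_k=\operatorname{span}\{b_{kl}:l\ne k\}\text{ has dimension }d-1\text{ for each }k,\qquad\bigcap_kW_k=\{0\}.\tag{B.1}$$
It is unchanged when the $b_{kl}$ are multiplied by nonzero scalars.

**Lemma B.2.** *Let $d\ge3$ and $m=d+1$. Condition (B.1) holds almost everywhere, and it implies that $I$ is a regular solution.*

**Proof.** Let $n_k$ be the generalized cross product of $(b_{kl})_{l\ne k}$. Condition (B.1) says that the polynomial $\det(n_1,\dots,n_d)$ does not vanish. For $b_{kl}=\mathbf 1-e_k-e_l$ we have $W_k=e_k^\perp$, since $\mathbf 1\mathbf 1^\top-I_{d-1}$ is nonsingular. So the polynomial is not identically zero.

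Suppose $Dh(I;B)X=0$. Then $\sum_lX_{kl}(B_t)_{kl}=\gamma_t$ does not depend on $k$. Subtracting layer $d+1$ gives
$$\sum_{l\ne k}X_{kl}b_{kl}=(\gamma_t-\gamma_{d+1})_{t\le d}\quad\text{for every }k.$$
The right side lies in every $W_k$ and so vanishes. The vectors on the left are independent, so $X$ is diagonal. Then $X_{kk}=\gamma_{d+1}$ for all $k$. ∎

**Lemma B.3.** *Let $d\ge3$ and $m=d+1$. Almost every $B\in\mathcal B^m$ has finitely many solutions.*

**Proof.** For fixed $R$, the linear map $S\mapsto h(R;S)$ from $\mathcal S^m$ to $(\mathbf 1^\perp)^m$ is onto. The transversality theorem [8, §2.3] then says that $0$ is a regular value of $h(\cdot;S)$ on $\mathcal R$ for almost every $S$. So the semialgebraic set $\mathcal N\subset\mathcal S^m$ of tuples with a nonregular solution is null. By (A.1), it is invariant under simultaneous congruence. It is also invariant under positive rescaling of individual layers.

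We must show that $\mathcal N\cap\mathcal B^m$ is null within $\mathcal B^m$. Consider
$$\Phi:\mathcal R\times(0,\infty)^m\times\mathcal B^m\to\mathcal S^m,\qquad\Phi(R,a,B)=(a_tRB_tR^\top)_t .$$
The two sides have equal dimension. Suppose $B$ satisfies (B.1). A vector in the kernel of $D\Phi(I,\mathbf 1,B)$ satisfies
$$XB_t+B_tX^\top+\dot a_tB_t+\dot B_t=0,$$
where $\operatorname{tr}X=0$ and $\dot B_t$ has zero diagonal. Applying $\operatorname{dev}$ and Lemma B.2 gives $X=0$. The diagonal then gives $\dot a_t=0$, and so $\dot B_t=0$.

Thus $\Phi$ is a diffeomorphism on a product neighborhood $N_1\times N_2\times N_3$ of $(I,\mathbf 1,B)$. The preimage of $\mathcal N$ there is null and equals $N_1\times N_2\times(N_3\cap\mathcal N)$. Hence $N_3\cap\mathcal N$ is null. Countably many such $N_3$ cover the tuples satisfying (B.1).

For almost every $B$, all solutions are therefore regular and hence isolated. A discrete semialgebraic set is finite. ∎

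## C Proofs of Theorem 4.1 and Proposition 4.1

**Proof of Theorem 4.1.** We use Proposition 3.1 throughout.

*(a)* If the affine hull of the $B_t$ has dimension $\binom d2$, their linear span is $\mathcal C$. All solutions are then trivial by Lemma B.1. For $d=3$ and $m\ge4$ this covers almost every tuple.

Let $m\ge d+2$. By Lemma B.3, almost every choice of the first $d+1$ layers leaves finitely many nontrivial solutions. For each of them, Lemma B.1 shows that $\operatorname{dev}(RB_{d+2}R^\top)=0$ confines $B_{d+2}$ to a proper affine subspace of the unit-diagonal matrices. The set of tuples with a nontrivial solution is semialgebraic, and by Fubini's theorem it is null.

*(b)* When $Z$ has positive entries, every solution near $I$ meets the side conditions of Proposition 3.1. For $d=2$, every matrix $\left(\begin{smallmatrix}a&b\\b&a\end{smallmatrix}\right)\in\mathcal R$ is a solution for every tuple.

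Let $d\ge3$ and $m\le d$. Almost every $m$-tuple extends to a $(d+1)$-tuple satisfying (B.1), so its derivative $Dh(I;B)$ is onto. The solutions near $I$ then form a manifold of dimension $(d-1)(d+1-m)>0$.

*(c)* Finiteness is Lemma B.3. For the second claim, choose vectors $(b_{kl})_{k<l}$ in $\mathbb R^d$ that satisfy (B.1) and of which any $d$ are independent. Since $d\ge4$, we have $\binom d2>d$, so each vector lies in the span of the others. A generic combination of these relations gives
$$\sum_{k<l}a_{kl}b_{kl}=0\quad\text{with every }a_{kl}\ne0 .$$

Fix $B_{d+1}\in\mathcal B$. Choose $v$ near $e_d$ with no zero coordinate and with $v^\top B_{d+1}v=1$. For $t\le d$ and small $s>0$, define $B_t\in\mathcal B$ by
$$(B_t)_{kl}=(B_{d+1})_{kl}+s\,\frac{a_{kl}(b_{kl})_t}{v_kv_l},\qquad k<l .$$
This tuple satisfies (B.1), and $v^\top B_tv=1$ for every $t$.

Let $Q$ have rows $e_1^\top,\dots,e_{d-1}^\top,v^\top$. Then $\widetilde B_t=QB_tQ^\top$ has unit diagonal. By (A.1), $R_0=[Q^{-1}]$ is a regular solution for $\widetilde B$, and it is nontrivial. If $v$ is close enough to $e_d$ and $s$ is small enough, then $\widetilde B\in\mathcal B^m$ and $ZR_0^{-1}$ has positive entries. Also, $R_0\widetilde B_tR_0^\top$ is a positive multiple of $B_t\in\mathcal B$.

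By the implicit function theorem, every tuple near $\widetilde B$ has a solution near $R_0$. That solution is still nontrivial and still meets the side conditions. ∎

**Proof of Proposition 4.1.** *(a)* For almost every $B$, all solutions are trivial and $I$ is regular. The function $\|h(\cdot;B)\|_m$ is invariant under left multiplication by $\mathcal G$. Regularity bounds the ratio defining $\delta$ from below near $\mathcal G$, and compactness does so elsewhere.

For independent layers, form disjoint blocks of $m_d$ layers, with diversities $\delta_1,\delta_2,\dots$. Then $\delta(B)^2\ge(m_d/m)\sum_b\delta_b^2$, and the law of large numbers applies.

*(b)* For $D\in\mathcal C$, the function $R\mapsto\operatorname{dev}(RDR^\top)$ vanishes on $\mathcal G$. Hence
$$\|\operatorname{dev}(RDR^\top)\|\le C_d\|D\|\operatorname{dist}(R,\mathcal G),\qquad R\in\mathcal R.\tag{C.1}$$
This gives the Lipschitz bound. The second bound follows from
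$$\|h(R;B^a)\|_m^2=\|\operatorname{dev}(R\bar BR^\top)\|^2+a^2\|h(R;(B_t-\bar B)_t)\|_m^2\ge a^2\|h(R;B)\|_m^2 .$$

*(c)* Fix $k\ne l$. Let $R_s$ be the identity matrix with row $l$ replaced by
$$(e_l-se_k)^\top/\gamma_s,\qquad\gamma_s=(1-2s\bar B_{kl}+s^2)^{1/2}.\tag{C.2}$$
Then $R_s\bar BR_s^\top$ has unit diagonal. Apply (C.1) with $D=B_t-\bar B$ and $R=[R_s]$ for small $s>0$. ∎

## D First-Order Expansions

The noise variables are uniformly sub-exponential. Consider a linear combination of $N\ge n/2$ distinct ones, with coefficients that are independent of them and bounded by $a$. By Bernstein's inequality, its magnitude is at most $Ca\sqrt{N\log n}$ with probability at least $1-n^{-10}$. Likewise, $\max|E_{ijt}|=O(\log n)$ and $n^{-1}\sum_j|E_{ijt}|=O(1)$.

**The pilots.** Taking $M=ab^\top$ with $a\perp b$ in Assumption 2 gives $Z^\top Z/n\succeq cI$. So the nonzero singular values of $P_s$ have order $n$. Put
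$$L_s=(Z^\top\Theta_s^2Z/n)^{-1/2},\qquad w_{is}^0=L_sx_{is}.$$
The $w_{is}^0/\sqrt n$ are the rows of an orthonormal basis for the column space of $P_s$. We take $K_0\ge\max\|w^0_{is}\|$.

The spectral norm of $E_s$ is $O(\sqrt n)$, by truncation at $C\log n$ and [4, Corollary 3.12 and Remark 3.13]. The Davis–Kahan theorem [7] now gives, after an orthogonal transformation depending only on $A_s$,
$$\sum_i\|w_{is}-w_{is}^0\|^2=O(1),\qquad s=1,2.\tag{D.1}$$
Projection onto the ball only decreases these errors. Orthogonal transformations of the pilots are absorbed by $\widehat H_t$ and $\widehat R$ and do not change the output, so we assume they have been applied. All conditional bounds below are on the event (D.1) for the pilot being conditioned on.

**The embeddings.** Let $s$ be the pilot used for layer $t$, and set
$$M_t=\frac1n\sum_jv_jx_{jt}^\top B_t=L_s\,\frac{Z^\top\Theta_s\Theta_tZ}{n}\,B_t+O(n^{-1/2}).$$
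Its singular values are bounded above and below in terms of $c,d$. We may therefore also require $\operatorname{cond}L_1\le K_0/2$ and $\operatorname{cond}(L_1M_t^{-1})\le K_0/2$.

Within the layer, put $u_i=Mx_i$, $S=MB^{-1}M^\top$, and $y_j=S^{-1}u_j=M^{-\top}Bx_j$. Then $P_{ij}=u_i^\top y_j$, and
$$\xi_i:=\hat u_i-u_i=\frac1n\sum_jE_{ij}v_j,\qquad\widehat S-S=\frac1{n^2}\sum_{i,j}E_{ij}v_iv_j^\top .$$
Let $\Sigma_i$ be the covariance of $\xi_i$ given the pilot. Since the layer is independent of its pilot,
$$\xi_i=O(\eta),\quad\widehat S-S=O(\eta^2),\quad\widehat P_{ij}-P_{ij}=O(\eta),\quad\widehat\Sigma_i-\Sigma_i=O(\eta/n).\tag{D.2}$$
Conditionally, $\mathbb E\|\xi_i\|^4\lesssim n^{-2}$ and $\mathbb E\|\widehat S-S\|^2\lesssim n^{-2}$.

The next lemma shows that the error in the reference vectors $w_{i1}$ moves every layer by the same projective map. Calibration later removes that map.

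**Lemma D.1 (Common frame).** *There is a matrix $G=[L_1]+O(n^{-1/2})$, depending only on $A_1$, such that $\widehat H_t$ is a multiple of $\{G+O(\eta^2)\}M_t^{-1}$. Put*
$$C_t=a_tG^{-\top}B_tG^{-1},\qquad a_t=\|GM_t^{-1}\|^2/d\asymp1 .$$
*Then $\widehat C_1-C_1=O_p(1/n)$, and*
$$\widehat C_t-C_t=\Lambda_t+O(\eta^3)\qquad(t\ge2).$$
*Given $A_1$, the $\Lambda_t$ are independent and centered, with $\mathbb E\|\Lambda_t\|^2\lesssim n^{-2}$.*

**Proof.** Let $\widehat{\mathcal L}_t(\Gamma)$ be (3.2) evaluated at $H=\Gamma M_t^{-1}$. Define
$$\mathcal L(\Gamma)=\frac1n\sum_ig(\Gamma z_i,w_{i1}),\qquad\mathcal L^0(\Gamma)=\frac1n\sum_ig(\Gamma z_i,w_{i1}^0).$$
All three functions are invariant under nonzero rescaling of $\Gamma$. Also $g(\Gamma x_{it},w)=g(\Gamma z_i,w)$, so $\mathcal L$ is the noiseless criterion for every layer.

On any fixed compact set of invertible matrices, these functions have bounded derivatives up to order three. By (D.1) and (D.2), $\mathcal L-\mathcal L^0=O(n^{-1/2})$ and $\widehat{\mathcal L}_t-\mathcal L=O(\eta)$ in the $C^2$ norm there.

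Let $G^0=[L_1]$, so that $\mathcal L^0(G^0)=0$. For bounded $\Gamma$, apply Assumption 2 to the traceless part of $L_1^{-1}\Gamma$ to obtain
$$\mathcal L^0(\Gamma)\gtrsim\frac1n\sum_i|L_1^{-1}\Gamma z_i\wedge z_i|^2\gtrsim\operatorname{dist}(\Gamma,\mathbb RG^0)^2.\tag{D.3}$$
Use the chart $\Gamma=G^0+Y$ with $Y\perp G^0$. By (D.3) and the derivative bounds, all three functions are uniformly strongly convex on a fixed ball about $Y=0$. Thus $\mathcal L$ has a unique critical point $Y_*=O(n^{-1/2})$ in that ball. Set $G=G^0+Y_*$.

The feasible $\Gamma$ in Step 3 have bounded condition number and include a fixed neighborhood of $G^0$. Uniform convergence and (D.3) show that the minimizer is a multiple of $G^0+\widehat Y_t$ with $\widehat Y_t=o(1)$. Hence it is an interior critical point, and
$$\|\widehat Y_t-Y_*\|\lesssim\|\nabla\widehat{\mathcal L}_t(Y_*)\|.\tag{D.4}$$

Put $\psi_i(x)=\nabla_Y\,g((G^0+Y)x,w_{i1})|_{Y=Y_*}$. Then $\sum_i\psi_i(x_{it})=0$ for every $t$. Within layer $t$, let $\zeta_i=M^{-1}\xi_i$ and $\bar\Sigma_i=M^{-1}\Sigma_iM^{-\top}$. Taylor's theorem and (D.2) give $\nabla\widehat{\mathcal L}_t(Y_*)=\ell_t+O(\eta^3)$, where
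$$\ell_t=\frac1n\sum_i\nabla\psi_i(x_i)\zeta_i+\frac1{2n}\sum_i\nabla^2\psi_i(x_i)\big(\zeta_i\zeta_i^\top-\bar\Sigma_i\big).\tag{D.5}$$
Here the Hessian is viewed as a linear map on matrices. The centering by $\bar\Sigma_i$ comes from the trace term in (3.2).

*Layers $t\ge2$.* Given $A_1$, both sums in (D.5) are centered and depend only on $E_t$. The first combines $n(n+1)/2$ independent variables with coefficients $O(n^{-2})$. The second has $L^2$ norm $O(1/n)$ by Minkowski's inequality. So $\mathbb E\|\ell_t\|^2\lesssim n^{-2}$.

Bernstein's inequality and (D.2) also give $\ell_t=O(\eta^2)$. By (D.4), $\widehat Y_t-Y_*=O(\eta^2)$. Expanding $\nabla\widehat{\mathcal L}_t(\widehat Y_t)=0$ then yields
$$\widehat Y_t-Y_*=-\{\nabla^2\mathcal L(Y_*)\}^{-1}\ell_t+O(\eta^3).\tag{D.6}$$

*Layer $t=1$.* Now $\psi_i$ depends on the noise. In the first sum of (D.5), replace $(Y_*,w_{i1})$ by $(0,w_{i1}^0)$. Since $n^{-1}\sum_i\|\zeta_i\|^2=O_p(1/n)$, the Cauchy–Schwarz inequality and (D.1) bound the change by $O_p(1/n)$. Given $A_2$, the resulting sum has fixed coefficients and is $O_p(1/n)$. The second sum in (D.5) is $O_p(1/n)$ by the triangle inequality. Hence $\widehat Y_1-Y_*=O_p(1/n)$, which is in particular $O(\eta^2)$.

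Finally, consider the smooth map $(Y,S)\mapsto(HSH^\top)^{-1}$ with $H=[(G^0+Y)M_t^{-1}]$. Its values at $(\widehat Y_t,\widehat S_t)$ and $(Y_*,S_t)$ are $\widehat C_t$ and $C_t$. This gives the bound for $t=1$. For $t\ge2$, its derivative at $(Y_*,S_t)$ is bounded and depends only on $A_1$. Let $\Lambda_t$ be that derivative applied to the leading term of (D.6) and to $\widehat S_t-S_t$. The quadratic remainder is $O(\eta^4)$. ∎

**Lemma D.2 (One-step update).** *In layer $t$,*
$$\check u_i=M_t(x_{it}+\epsilon_{it})+O(\eta^2),\qquad\widehat F_i=M_t^{-\top}F_{it}M_t^{-1}+O(\eta),\qquad\epsilon_{it}=O(\eta).$$

**Proof.** The eigenvalues of $F_{it}$ have constant order, so the last two claims follow from (D.2) and Bernstein's inequality. Put $\hat q_{ij}=\hat y_j/V(\widehat P_{ij})$ and $q_{ij}=y_j/V(P_{ij})$. Then
$$\widehat F_i(\check u_i-u_i)=\frac1n\sum_j\hat q_{ij}E_{ij}-\frac1n\sum_j\hat q_{ij}\,u_i^\top(\hat y_j-y_j).$$
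The second term equals $n^{-1}\sum_jq_{ij}u_i^\top S^{-1}\xi_j+O(\eta^2)$. This sum is linear in the noise with coefficients $O(n^{-2})$, so it is $O(\eta^2)$.

For the first term, expand $\hat q_{ij}=q_{ij}+\alpha_{ij}\xi_i+\beta_{ij}\xi_j+O(\eta^2)$. The matrices $\alpha_{ij},\beta_{ij}$ are bounded and depend only on the pilot. The remainder contributes $O(\eta^2)$, and so does $(n^{-1}\sum_jE_{ij}\alpha_{ij})\xi_i$.

It remains to bound $n^{-1}\sum_jE_{ij}\beta_{ij}\xi_j$. For $j\ne i$, write $\xi_j=\xi_j^{(i)}+E_{ij}v_i/n$. The vectors $\xi_j^{(i)}$ are $O(\eta)$ and are jointly independent of row $i$ of $E$. They contribute $O(\eta^2)$ by Bernstein's inequality. The other parts contribute at most $Cn^{-2}\sum_jE_{ij}^2=O(\eta^2)$, and the term $j=i$ is $O(\eta^3)$.

Hence $\check u_i-u_i=\widehat F_i^{-1}n^{-1}\sum_jq_{ij}E_{ij}+O(\eta^2)=M_t\epsilon_{it}+O(\eta^2)$. ∎

## E Proof of Theorem 4.2

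**Calibration error.** Put $f(R)=h(R;C)$ and $e(R)=h(R;\widehat C-C)$. We first show that, uniformly in $R\in\mathcal R$,
$$|\langle f(R),e(R)\rangle_m|\le\|f(R)\|_m\,O_p\Big(\frac1{n\sqrt m}\Big).\tag{E.1}$$
Since $f_t(R)\perp\mathbf 1$, the inner product equals $m^{-1}\sum_{t,k}f_{tk}(R)\,r_k^\top(\widehat C_t-C_t)r_k$. We split it according to Lemma D.1.

Layer 1 obeys (E.1) because $\|f_1\|\le\sqrt m\|f\|_m$. The remainders obey it because $\eta^3\le1/(n\sqrt m)$.

For the $\Lambda_t$, let $\mathcal V\subset\mathbb R^{m-1}$ be spanned by the $d^2$ sequences $((C_t)_{ab})_{t\ge2}$. This space depends only on $A_1$, and it contains $(f_{tk}(R))_{t\ge2}$ for every $k$ and $R$. By conditional independence, the projection of $((\Lambda_t)_{ab})_{t\ge2}$ onto $\mathcal V$ has second moment $\lesssim n^{-2}$. The Cauchy–Schwarz inequality now proves (E.1).

Let $\widehat Q=[\widehat RG^{-\top}]\in\mathcal R_{K^2}$. Let $\Pi\in\mathcal G$ be nearest to $\widehat Q$, and put $r=\|\widehat Q-\Pi\|$. Since $f_t(R)=a_th_t(RG^{-\top};B)$, the definition of $\delta$ gives
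$$\|f(\widehat R)\|_m\gtrsim\delta r.\tag{E.2}$$
The matrix $R_*=\Pi[G^\top]$ is feasible, $f(R_*)=0$, and $\|\widehat R-R_*\|\lesssim r$. Comparing the criterion at $\widehat R$ and $R_*$ yields
$$\|f(\widehat R)\|_m^2\le-2\langle f(\widehat R),e(\widehat R)\rangle_m+\|e(R_*)\|_m^2-\|e(\widehat R)\|_m^2 .$$
The difference of the last two terms is $\lesssim r\|\widehat C-C\|_m^2=r\,O_p(n^{-2})$. Combining this with (E.1) and (E.2) gives
$$r=O_p(\rho),\qquad\rho=\frac1{\delta n\sqrt m}+\frac1{\delta^2n^2}\to0 .$$

The matrix $\widehat R\widehat C_1\widehat R^\top$ is a positive multiple of $\Pi B_1\Pi^\top+o_p(1)$. The entries of $B_1$ are at least $c$, so the sign rule in Step 4 makes $\pm\Pi$ a permutation matrix with probability tending to one. A global sign does not affect Step 5. A permutation acts affinely on $z^*$, and precision-weighted averaging commutes with affine maps. After relabeling, we may therefore take $\Pi=I$.

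**Pooling.** Put $T=\widehat Q^{-\top}=I+O_p(\rho)$, which is a multiple of $\widehat R^{-\top}G$. Lemma D.1 gives $\hat\pi_t(M_tx)=\pi(\{T+O(\eta^2)\}x)$. Define $\tau(z^*)=\pi(T(Jz^*+e_d))$, so that $\pi(Tx)=\tau(\pi(x))$. Uniformly in $i$,
$$\tau(z_i^*)=z_i^*+O_p(\rho),\qquad D_i:=\nabla\tau(z_i^*)=I+O_p(\rho).$$

The map $(z^*,\theta)\mapsto x=\theta(Jz^*+e_d)$ has Jacobian $(\theta J,\,z)$, and the first $d-1$ rows of the inverse Jacobian form $\nabla\pi(x)$. The Schur complement formula therefore gives
$$\nabla\pi(x_{it})F_{it}^{-1}\nabla\pi(x_{it})^\top=\Omega_{it}^{-1}.\tag{E.3}$$
In particular, the eigenvalues of $\Omega_{it}$ have constant order. By Lemma D.2 and the chain rule,
$$\check z_{it}=\tau(z_i^*)+D_i\nabla\pi(x_{it})\epsilon_{it}+O(\eta^2),\qquad\widehat\Omega_{it}=D_i^{-\top}\Omega_{it}D_i^{-1}+O(\eta).$$
The center $\tau(z_i^*)$ is the same in every layer. The errors in the weights thus multiply only terms of size $O(\eta)$, and
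$$\hat z_i^*=\tau(z_i^*)+D_i\omega_i+O(\eta^2).$$
Since $\omega_i=O(\eta)$, this proves (4.1). We also obtain $\widehat\Omega_i=\Omega_i+o_p(1)$.

For fixed $i$, the vector $\omega_i$ combines the $mn$ independent variables $E_{ijt}$ with deterministic coefficients $O(1/(mn))$. Since $\operatorname{Cov}(\epsilon_{it})=F_{it}^{-1}/n$, (E.3) gives $\operatorname{Cov}(\omega_i)=(mn\,\Omega_i)^{-1}$. Lyapunov's theorem gives asymptotic normality of $\omega_i$.

The bound on $m$ implies $\log n/n=o((mn)^{-1/2})$. If $\delta\ge\sqrt m/n$, the second term of $\rho$ is at most the first, which proves (a). If $\delta\sqrt n\to\infty$, then $\rho=o((mn)^{-1/2})$, which proves (b). ∎

## F Proof of Theorem 4.3

We use Le Cam's two-point method. Suppose two parameters in $\mathcal P(\varepsilon)$ have Kullback–Leibler divergence at most $1/2$, and their values of $\max_kz_{ik}$ differ by $2\Delta$. Their total variation distance is at most $1/2$ by Pinsker's inequality. The largest coordinate is permutation invariant and 1-Lipschitz. So under one of the two parameters, any estimator has error at least $\Delta$ with probability at least $1/4$.

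For one edge with means $\mu,\mu'\in\mathcal I$, the divergence is $\int_\mu^{\mu'}(y-\mu)V(y)^{-1}dy\lesssim(\mu-\mu')^2$.

**The base parameter.** Fix $d+1$ positive probability vectors near the center of the simplex, any $d$ of them independent. Let the rows of $Z$ cycle through them.

By Proposition 4.1(a), choose $m_d$ matrices with positive diversity in a small closed ball inside $\mathcal B$. Let the tuple $B$ cycle through them. Each occurs at least $m/(2m_d)$ times, so $\delta(B)\ge\delta_*>0$ for a constant $\delta_*$. Put $\varepsilon_0=\delta_*/4$ and $a=4\varepsilon/\delta_*$, and use the block matrices $B^a$. Then $\delta(B^a)\ge4\varepsilon$.

Take all degrees equal to a constant chosen so that all means lie in the middle half of $\mathcal I$. This is possible if the vectors are close enough together and the ball is small enough. For small $c$, Assumptions 1–2 hold, and they persist under uniformly small perturbations of the $z_j$, $\theta_{jt}$ and $B_t$.

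Let $k$ index a largest coordinate of $z_i$, and fix $l\ne k$. Below, $c_2$ is a sufficiently small constant.

**First alternative.** Replace $z_i$ by $z_i+s(e_k-e_l)$ with $s=c_2/\sqrt{mn}$. This changes $mn$ means by $O(s)$, so the divergence is $O(c_2^2)$. It raises the largest coordinate by $s$.

**Second alternative.** Let $s=c_2\min\{1,(\varepsilon n\sqrt m)^{-1}\}$, and take $R=R_s$ from (C.2). Let $p$ be the orthogonal projection onto $\mathcal C$. Put $\widetilde B_t=p(RB_tR^\top)$, so that $\widetilde B_t-B_t=O(s)$.

Since $R\bar BR^\top\in\mathcal C$, the contraction of $\widetilde B$ satisfies
$$\widetilde B_t^{\,a}=R\bar BR^\top+a\,p\{R(B_t-\bar B)R^\top\}=RB_t^aR^\top+O(as).\tag{F.1}$$
The last step uses $B_t-\bar B\in\mathcal C$ and $R-I=O(s)$. Write $\widetilde B_t^{\,a}=c_tB_t'$ with $B_t'\in\mathcal B$ and $c_t=1+O(s)\le2$. Proposition 4.1(b) gives
$$\delta(B')\ge\tfrac12\delta(\widetilde B^{\,a})\ge\tfrac a2\{\delta_*-O(s)\}\ge\varepsilon .$$

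Define $z_j'$ and $\theta_{jt}'$ as in (3.1), with these $R$ and $c_t$. The new parameter is within $O(s)$ of the base parameter and lies in $\mathcal P(\varepsilon)$. By (F.1), every mean changes by $O(as)$. The divergence is therefore $O(mn^2a^2s^2)=O(c_2^2)$.

The vector $R^{-\top}z_i$ has $k$th entry $z_{ik}+sz_{il}$ and $l$th entry $\gamma_sz_{il}$, and its other entries are unchanged. For small $s$ we have $\gamma_s\le1$, so
$$z_{ik}'\ge\frac{z_{ik}+sz_{il}}{1+sz_{il}}\ge z_{ik}+\frac{s\,z_{il}^2}2 .$$
The largest coordinate thus rises by at least a constant multiple of $s$. Taking the better of the two alternatives proves the theorem. ∎
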